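\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gh}{\hat{\mathbf{g}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tT}{\widetilde{\Theta}}

\title{The Limits of Fairness at the Time of Decision\\ under Strategic Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

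\begin{document}
\maketitle

\begin{abstract}
When decisions such as discounts or salaries can only improve over time, people have a reason to choose when they show up. Salem, Gupta and Kamble showed that \emph{envy-freeness at the time of decision} (EFTD), which forces such monotonicity, is compatible with $\tO(\sqrt T)$ regret in stochastic convex optimization. They also showed that this guarantee survives if each arrival can be shifted by $\Lambda=o((\log T)^{5/2})$ periods.

We determine how far this can be improved. For $N$ groups with smooth, strongly convex costs, the minimax regret under EFTD is $\tT\big(N(\sqrt T+\Lambda^{2/3}T^{1/3})\big)$ for every $\Lambda\le T$. The lower bound uses a reordering that is fixed before play begins, against which algorithms that are envy-free only within each period keep $\tO(N\sqrt T)$ regret. Thus EFTD is essentially free up to $\Lambda=T^{1/4}$ and has a polynomial price beyond it. The proof shuffles independent noise locally into a multiscale drift that hides every small monotone experiment. The matching algorithm uses randomized placebo steps and does not know $\Lambda$. If arrivals can react to the posted decisions, such adaptation is impossible, and we find the resulting trade-off for a single group.
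\end{abstract}

\section{Introduction}

Firms that set prices, wages or credit terms by algorithm must experiment in order to learn, and the people affected compare what they receive with what others received earlier. Salem, Gupta and Kamble \cite{SGK} proposed a rule for this situation, called \emph{envy-freeness at the time of decision} (EFTD). Nobody may be treated worse than an earlier member of their own group, or much worse than an earlier member of another group. Their main message is that the rule can be nearly free: for well-behaved convex costs, regret $\tO(\sqrt T)$ remains achievable.

Consider, however, a retailer who wants to know whether a deeper discount pays. Without the rule, she can toss a coin for each customer, and the order in which customers arrive does not bias the comparison. Under EFTD a discount cannot be withdrawn, so she can only compare those who came before a change with those who came after it. This is sound if early and late customers are alike, but the rule itself gives customers a reason to wait.

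This concern is raised in \cite{SGK}, where it is modeled by an adversary who moves each arrival by at most $\Lambda$ periods. Theorem~C.1 there preserves the $\tO(\sqrt T)$ bound for $\Lambda=o((\log T)^{5/2})$, and longer delays are left open. We ask: \emph{how much strategic timing can EFTD absorb at no cost, and what does it cost beyond that point?}

\subsection{Modeling Strategic Arrivals in Stochastic Convex Optimization}

There are $N$ groups and $T$ periods. In period $t$ the algorithm chooses $\x_t\in[0,1]^N$ and pays $f(\x_t)=\sum_i f_i(\x_t(i))$, where the $f_i$ are unknown. Given slacks $s(i,j)\ge0$ with $s(i,i)=0$, the envy-free decisions form the polytope
\[
\mathrm{EF}=\{\x\in[0,1]^N:\ \x(i)\ge \x(j)-s(i,j)\text{ for all }i,j\}.
\]

\begin{definition}
Let $\eta\in[0,1]$. A possibly randomized algorithm is \emph{$\eta$-EFTD} if, on every feedback sequence, $\x_t\in\mathrm{EF}$ and $\x_t(i)\ge\x_{t'}(i)-\eta$ for all $i$ and all $t'\le t$.
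\end{definition}

The case $\eta=0$ is EFTD as defined in \cite{SGK}. The case $\eta=1$ asks only for envy-freeness within each period.

\paragraph{Strategic arrivals.}
Group $i$ consists of $T$ entities with noise terms $\varepsilon_{i,1},\dots,\varepsilon_{i,T}$. These are independent and satisfy $\E e^{u\varepsilon_{i,j}}\le e^{u^2\sigma^2/2}$ for all real $u$. As in \cite[Appendix~C]{SGK}, an entity keeps its noise term when it moves, so the feedback is
\[
Y_{i,t}=f_i(\x_t(i))+\varepsilon_{i,\pi_i(t)},
\]
where $\pi_i$ is a permutation of $[T]$ that may depend on the noise terms. Each group has its own permutation.

\begin{definition}
For $\Lambda\in\{0,\dots,T\}$, arrivals are \emph{$\Lambda$-strategic} if $|\pi_i(t)-t|\le\Lambda$ for all $i,t$. They are \emph{oblivious} if the noise and the permutations are drawn before play begins, independently of the algorithm's coins. They are \emph{reactive} if $\pi_i(t)$ may also depend on $\x_1,\dots,\x_t$.
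\end{definition}

\paragraph{Objective.}
The regret is $\E\sum_{t\le T}f(\x_t)-T\min_{\x\in\mathrm{EF}}f(\x)$. We study its worst case over costs, noise and arrivals.

\subsection{Overview of results}

\begin{assumption}
For a \emph{margin} $\rho\in[0,1/4]$, the class $\mathcal F_\rho$ consists of the costs for which each $f_i$ is $\alpha$-strongly convex and $\beta$-smooth on $[0,1]$, and $f_i'$ vanishes at some point of $[\rho,1]$.
\end{assumption}

The margin is a promise that no group's optimum is close to the worst decision, and $\mathcal F_0$ makes no such promise. Algorithms know $\alpha,\beta,\sigma,\rho,\eta,s$ and $T$. The positive constants $c,C$ depend only on $\alpha,\beta,\sigma$ and may change from line to line. We take $T\ge C$ throughout, and tildes hide powers of $\log(NT)$. Define
\begin{equation}\label{eq:M}
M=\min\big\{\Lambda^{2/3}T^{1/3},\ \Lambda/\rho,\ 1/\eta^{2}\big\},
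\end{equation}
where a term with a zero denominator is omitted. Table~\ref{tab} summarizes the results.

\paragraph{\it Oblivious arrivals.}
Our main result is that the minimax regret of $\eta$-EFTD algorithms on $\mathcal F_\rho$ is
\[
\tT\big(N(\sqrt T+M)\big).
\]
The lower bound (Theorem~\ref{thm:lower}) holds whenever the slacks between distinct groups are at least $1/\log T$. The upper bound (Theorem~\ref{thm:upper}) holds for all slacks and does not require knowledge of $\Lambda$. Three consequences follow.
\begin{enumerate}
\item In the worst case over costs, EFTD is compatible with $\tO(\sqrt T)$ regret per group exactly when $\Lambda=\tO(T^{1/4})$. At $\Lambda=T$ the regret is nearly linear.
\item The analysis in \cite{SGK} takes the optimum to lie beyond an initial lag of $1/\log T$, as it does for a fixed cost with positive optima when $T\to\infty$. In that regime the threshold is $\Lambda=\tO(\sqrt T)$, and a single fixed cost shows that it cannot be raised (Corollary~\ref{cor:fixed}).
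\item The entire price disappears if decisions may fall below their past maximum by $\eta=T^{-1/4}$.
\end{enumerate}

\paragraph{\it Reactive arrivals.}
If $\Lambda$ is known, the minimax regret under EFTD is the same as for oblivious arrivals. If it is unknown, the two models separate. For one group, an algorithm with regret $R$ at $\Lambda=0$ must pay about $T\min\{1,\Lambda^2/R^2\}$ under reactive arrivals, and this trade-off is attainable (Theorem~\ref{thm:reactive}). In particular, every EFTD algorithm with $\tO(\sqrt T)$ regret at $\Lambda=0$ has nearly linear regret at $\Lambda=\sqrt T$.

\begin{table}[t]
\centering\small
\caption{Regret per group under $\Lambda$-strategic arrivals. The first row treats $N$ as fixed.}\label{tab}
\begin{tabular}{|l|l|l|l|}\hline
\textbf{Arrivals}&\textbf{Setting}&\textbf{Regret}&\textbf{Source}\\\hline\hline
\rule{0pt}{12pt}$\Lambda=o((\log T)^{5/2})$&EFTD&$\tO(\sqrt T)$&\cite{SGK}\\\hline
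\rule{0pt}{12pt}Oblivious, $\Lambda$ known or not&$\eta\ge T^{-1/4}$&$\tT(\sqrt T)$&This work\\
&EFTD, $\rho=0$&$\tT(\sqrt T+\Lambda^{2/3}T^{1/3})$&This work\\
&EFTD, $\rho\ge1/\log T$&$\tT(\sqrt T+\Lambda)$&This work\\\hline
\rule{0pt}{12pt}Reactive, $\Lambda$ known&EFTD, $\rho=0$&$\tT(\sqrt T+\Lambda^{2/3}T^{1/3})$&This work\\
Reactive, $\tO(\sqrt T)$ required at $\Lambda=0$&EFTD, $\rho=0$, $N=1$&$\tT(\sqrt T+\min\{\Lambda^2,T\})$&This work\\\hline
\end{tabular}
\end{table}

\paragraph{\it Organization.}
Section~\ref{sec:apps} gives examples and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:lower} presents the lower bound, Section~\ref{sec:upper} the matching algorithm, and Section~\ref{sec:reactive} the reactive case. Section~\ref{sec:disc} lists open questions. Complete proofs are in the Appendix.

\section{Applications of Strategic Arrivals}\label{sec:apps}

\begin{enumerate}
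\item \textbf{Fair pricing.} Customers differ in how much they spend, and heavy spenders may time their visits around paydays or promotions elsewhere. This reordering ignores the retailer's experiments, so it is oblivious. Customers who watch the posted discount before deciding to come are reactive.
\item \textbf{Fair pay.} An employer who never lowers starting salaries learns the effect of a raise by comparing successive cohorts. If strong candidates tend to apply in the same weeks, cohort quality is confounded with the raise. Here $\Lambda$ measures how far an application can move in the queue.
\end{enumerate}

\section{Related Work}\label{sec:related}

\emph{Monotone bandits.} EFTD builds on the fairness in hindsight of Gupta and Kamble \cite{GK}. Chen \cite{Chen} and Jia, Li and Ravi \cite{JLR1} showed that monotonicity raises the regret for unimodal Lipschitz rewards to $\tT(T^{3/4})$, and \cite{JLR2} treats parametric families. We borrow their basic dilemma between stopping early and overshooting. Their noise is independent over time and their hardness comes from the function class, whereas ours needs only two parabolas. The $\Omega(\sqrt T)$ bound without constraints is classical \cite{Cope,Shamir}. The only earlier result we know of for EFTD under strategic arrivals is \cite[Theorem~C.1]{SGK}.

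\paragraph{\it Patient buyers and corruptions.}
Feldman et al.\ \cite{Feldman} study buyers who wait for the lowest price, with no restriction on the seller. Lykouris, Mirrokni and Paes Leme \cite{LMP} study bandits with a budget on total corruption. A local permutation is different: it can change every observation even when $\Lambda=1$, but it cannot invent values. Defeating an algorithm by imitating another instance, as we do in Section~\ref{sec:reactive}, is a standard argument for corruptions \cite{LMP,He}. We carry out the imitation by reordering alone.

\paragraph{\it Techniques.}
Hiding a signal in multiscale noise is due to Dekel et al.\ \cite{DDKP}. Related constructions appear in Feige, Koren and Tennenholtz \cite{FKT} and Qiao and Valiant \cite{QV}. To produce such noise by a local permutation, we use the soft local times of Popov and Teixeira \cite{PT}. It is known that randomized perturbations cancel noise that is independent of them; see, e.g., \cite{APT}. Random intervention times and placebo tests come from applied statistics \cite{Edg,BDM}. The monotonicity of projections onto a lattice is a case of Topkis's comparative statics \cite{Topkis}. Taking conservative gradient steps from a lagged point is the idea of \cite{SGK}.

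\section{Lower bounds under oblivious arrivals}\label{sec:lower}

Suppose first that $\rho=\eta=0$. An algorithm aiming for regret $R$ cannot move much beyond $\sqrt{R/T}$ without evidence, since the optimum may be close to $0$. It also cannot wait much longer than $R$ periods, since the optimum may be far away. The adversary can bias an average of $R$ observations by about $\Lambda/R$, which suggests that $R^{3}\gtrsim\Lambda^2T$ is necessary.

Two obstacles stand in the way of a proof. An oblivious adversary does not know when a randomized algorithm will move. Moreover, it may only reorder the noise, while the algorithm may examine much more than averages. The next two lemmas address these in turn.

\subsection{Construction for $N=1$ group}

Rescaling the feedback only changes $\alpha$ and $\beta$, so in all lower bounds we take $\sigma^2=2$. Put $B=4\sqrt{\log T}$ and $v=B^{-2}$. Given $n$ and $\ell=2^J$ with $J\ge1$, define for $t\le n$
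\begin{equation}\label{eq:drift}
b_t=\sqrt{\frac v2}\;\zeta_{J,\lceil t/\ell\rceil}+\sqrt{\frac v{2J}}\sum_{j=0}^{J-1}\zeta_{j,\lceil t/2^j\rceil},\qquad Z_t=b_t+W_t,
\end{equation}
where all the $\zeta$'s and $W$'s are independent standard Gaussians. We call the sets on which $\lceil t/2^j\rceil$ is constant the \emph{level-$j$ blocks}. Let $\Sigma$ be the covariance matrix of $Z$.

\begin{lemma}[the drift hides monotone signals]\label{lem:hide}
Let $h=h'+h''\in\mathbb R^n$, where $0\le h'_1\le\dots\le h'_n\le\mu$ and $|h''_t|\le\omega$ for all $t$. Then
\[
h^\top\Sigma^{-1}h\le\frac{2\mu^2}{v}\big(J^2+\lceil n/\ell\rceil\big)+n\omega^2 .
\]
\end{lemma}

Against a monotone experiment, $n$ observations are therefore worth only about $n/\ell$, wherever the steps are placed.

\begin{lemma}[the drift is a local shuffle]\label{lem:shuffle}
Let $n\le T/2$, $\lambda=\min\{\Lambda,n\}$ and $2\le\ell\le\lambda^2/(n\log T)$. There is a coupling of the vector $Z$, i.i.d.\ $\mathcal N(0,1+v)$ variables $\varepsilon_1,\dots,\varepsilon_T$, and a permutation $\pi$ that is always $\Lambda$-strategic, such that
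\[
\PP\big(\varepsilon_{\pi(t)}=Z_t\text{ for all }t\le n\big)\ge9/10 .
\]
\end{lemma}

In this coupling, entities with high noise terms are served early while the drift is positive and late while it is negative. Their displacement behaves like a random walk with $n/\ell$ steps of size $\ell$, so it stays near $\sqrt{n\ell}$.

The hard costs are the parabolas $f^{a}(x)=\frac\alpha2x^2-\alpha ax$. The parabola $f^a$ is minimized at $a$, and all of them agree at $x=0$.

\begin{proposition}\label{prop:pair}
Let $N=1$ and $\sqrt T\log^3T\le R\le M$. Put $g=c_0(\log T)^{-3/2}$ for a small constant $c_0$, and $\delta=g\sqrt{R/T}$. There are oblivious $\Lambda$-strategic arrivals, depending only on $T,\Lambda$ and $R$, under which the regrets of any $\eta$-EFTD algorithm on $f^{\rho+\delta}$ and $f^{\rho+3\delta+g}$ sum to at least $cR/\log^3T$.
\end{proposition}

\subsection{Lower bounds for $N$ groups and for a fixed cost}

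\begin{theorem}\label{thm:lower}
Suppose $s(i,j)\ge1/\log T$ for all $i\ne j$. For every $\eta$-EFTD algorithm, even one that knows $\Lambda$, there are quadratic costs in $\mathcal F_\rho$, Gaussian noise and oblivious $\Lambda$-strategic arrivals under which its regret is at least
\[
cN\big(\sqrt T+M/\log^3T\big).
\]
\end{theorem}

The hard costs above vary with $T$. The next statement removes this dependence.

\begin{corollary}\label{cor:fixed}
Let $N=1$ and $\sqrt T\log^3T\le\Lambda_T\le T$. Fix an EFTD algorithm for each horizon $T$. There is a single $a\in[1/8,1/2]$ such that, for infinitely many $T$, some oblivious $\Lambda_T$-strategic arrivals force regret at least $c\Lambda_T/\log^3T$ on $f^a$.
\end{corollary}

All statements of this section are proved in Appendix~\ref{app:lower}.

\section{Regret-optimal EFTD algorithms under oblivious arrivals}\label{sec:upper}

An algorithm that does not know $\Lambda$ must find out whether a gradient estimate is trustworthy before acting on it, because an overshoot cannot be undone. We first describe how to do this and then give the descent procedure. We use the parameters
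\[
L=\log(NT),\quad \kappa=\beta/\alpha,\quad H=3\sigma\sqrt L,\quad K=\lceil4\kappa L\rceil,\quad \Gamma=\max\{1,(32HKm/\beta)^2\},
\]
where $m$ is the least odd integer that is at least $9L$. Thus $\Gamma=O(L^5)$.

\subsection{Estimating gradients}

A \emph{probe} is specified by a base point $\bu$, a lag $d$, a block length $n$, an accuracy $r$ and a regret budget $R$. It moves all groups by the same amount, which preserves the constraints between groups.

\paragraph{Placebo probe.}
Run trials $j=1,\dots,m$, each made of three consecutive blocks of $n$ periods. Play $\bu+\frac{(j-1)d}m\one$ in the first block and $\bu+\frac{jd}m\one$ in the third. A fair coin decides which of these two points is played in the middle block.

Each trial gives two differences of consecutive block averages (later minus earlier). One of them, $D_j\in\mathbb R^N$, straddles the step. The other, $D_j'$, is a placebo and consists only of noise. If
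\[
|D_j'(i)|>\tau:=\frac{\beta rd}{2m}\quad\text{for some }i,j,
\]
the probe ends with an \emph{alarm}. Otherwise it returns $\gh(i)=\frac md\operatorname{median}_jD_j(i)$.

\paragraph{Interleaved probe.}
Let $d_0=1/(K\sqrt R)$. In each of $n$ pairs of periods, play $\bu$ and $\bu+d_0\one$ in a uniformly random order. Return the average of the $n$ difference quotients. This probe is used only when the tolerance $\eta$ permits it.

\subsection{Algorithm design for $N\ge1$ groups}

Let $\Pi$ be the Euclidean projection onto
\[
P=\{\x\in\mathbb R^N:\ \x(i)\ge\x(j)-s(i,j)\text{ for all }i,j\},
\]
and write $\vee,\wedge$ for the coordinatewise maximum and minimum. Algorithm~\ref{alg:pc} maintains a nondecreasing vector $\w$ and plays near $\Pi(\w)$. We call one pass through its loop a \emph{round}. Play stops after period $T$, even within a round.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Placebo-Checked Gradient Descent}\label{alg:pc}
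\KwIn{initial budget $R_0\ge\sqrt T$}
$\w\leftarrow\mathbf 0$,\quad $r\leftarrow1/2$,\quad $R\leftarrow R_0$\;
\While{$r>\sqrt{R/T}$}{
 $\bu\leftarrow\Pi(\w)$,\quad $d\leftarrow(\rho r+\sqrt{R/T})/K$,\quad $n\leftarrow\lceil\Gamma R/r^2\rceil$\;
 Run the interleaved probe if $\eta^2R\ge1$, and the placebo probe otherwise\;
 $\w\leftarrow\w+d\one$\;
 \eIf{there was an alarm}{$R\leftarrow2R$\;}{
  $\w\leftarrow\w\vee\big[\big((\bu-\gh/\beta)\wedge\one\big)-3r\one\big]$,\quad $r\leftarrow(1-\frac1{2\kappa})r$\;}
}
Play $\Pi(\w)$ in all remaining periods\;
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:pc} is $\eta$-EFTD. For all slacks and all costs in $\mathcal F_\rho$, its regret is at most $CN(\sqrt T+M)\log^7(NT)$ in each of the following cases.
\begin{enumerate}
\item[(a)] Arrivals are oblivious and $R_0=\sqrt T$, so that the algorithm does not use $\Lambda$.
\item[(b)] Arrivals are reactive, $\eta=0$ and $R_0=\max\{\sqrt T,M\}$.
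\end{enumerate}
\end{theorem}

\paragraph{Proof sketch.}
To spoil a median, an oblivious adversary must disturb half of the trials, and each disturbance lands on the placebo with probability at least $1/2$. Accepted estimates are therefore accurate whatever $\Lambda$ is. Alarms stop once $R\ge M$. Each of the $O(L)$ rounds costs $\tO(NR)$, and the lags cause an overshoot of at most $\sqrt{R/T}$. The full proof is in Appendix~\ref{app:upper}.

\section{Regret trade-offs under reactive arrivals}\label{sec:reactive}

A reactive adversary sees which step is real, so placebos do not detect it. The next theorem shows that no other method can adapt to $\Lambda$ either.

\begin{theorem}\label{thm:reactive}
Let $N=1$ and $\sqrt T\le R\le cT$, and consider costs in $\mathcal F_0$.
\begin{enumerate}
\item[(a)] Suppose an EFTD algorithm has worst-case regret at most $R$ when $\Lambda=0$. Then for every $\Lambda$, its worst-case regret under reactive $\Lambda$-strategic arrivals is at least
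\[
\frac{cT}{\log T}\min\{1,\Lambda^2/R^2\}.
\]
\item[(b)] Algorithm~\ref{alg:vj} is EFTD and has regret $\tO(R+T\Lambda^2/R^2)$ under reactive $\Lambda$-strategic arrivals, for all $\Lambda$ simultaneously.
\end{enumerate}
\end{theorem}

The two bounds match up to logarithms for $R\le\Lambda^{2/3}T^{1/3}$, and by Theorem~\ref{thm:lower} a larger $R$ gains at most logarithmic factors. Algorithm~\ref{alg:vj} confirms an apparent slope at doubling lags before it jumps. The adversary can fake a slope only over lags of order $\Lambda/R$, which limits the overshoot it can cause. The proofs are in Appendix~\ref{app:reactive}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Verify-then-Jump}\label{alg:vj}
\KwIn{budget $R\in[\sqrt T,T]$}
$x\leftarrow0$,\quad $\Delta\leftarrow\sqrt{R/T}$\;
\For{each stage $r=1,\frac12,\frac14,\dots$ with $r\ge\Delta$}{
 $d\leftarrow\Delta$,\quad $n\leftarrow\lceil\Gamma R/r^2\rceil$\;
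 \Repeat{$y<10r$}{
  Probe: play $x$ for $n$ periods, then $x+d$ for $n$ periods\;
  $y\leftarrow(\text{first average}-\text{second average})/(\beta d)$,\quad $x\leftarrow x+d$\;
  \lIf{$y\ge10r$ and $d=2r$}{jump: $x\leftarrow x+y/2$}
  $d\leftarrow\min\{2d,2r\}$\;}
}
Stay at $x$. (If a decision above $1$ is ever called for, play $1$ from then on.)\;
\end{algorithm}

\section{Discussion and Conclusion}\label{sec:disc}

EFTD replaces randomized experiments by before-and-after comparisons. This costs essentially nothing when arrivals are independent, and \eqref{eq:M} gives the cost when they can be reordered. Several questions remain.

\begin{enumerate}
\item \textbf{Logarithmic factors.} Our upper and lower bounds differ by powers of a logarithm, which we have not optimized.
\item \textbf{The function class.} The lower bounds use parabolas, so they apply to the class of \cite{SGK}, which assumes the Polyak--{\L}ojasiewicz inequality in place of strong convexity. Our upper bounds are stated for strongly convex costs only.
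\item \textbf{Reactive arrivals with several groups.} We do not know whether the trade-off of Theorem~\ref{thm:reactive} is attainable when constraints between groups bind.
\item \textbf{Equilibrium behavior.} Like \cite{SGK}, we take the worst case over bounded shifts. Delays chosen by utility-maximizing customers might be less harmful.
\end{enumerate}

\appendix

\section{Analysis for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Hiding monotone signals}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Write \eqref{eq:drift} as $Z=A\chi$, where $\chi$ lists all the $\zeta$'s and $W$'s, so that $\Sigma=AA^\top\succeq I$. If $h=Ay$, then $h^\top\Sigma^{-1}h\le\|y\|^2$, because $A^\top(AA^\top)^{-1}A$ is an orthogonal projection. It therefore suffices to find a short $y$.

Let $t_j$ be the first period of the level-$j$ block containing $t$, so that $t_0=t$. Then
\[
h_t=h'_{t_J}+\sum_{j=0}^{J-1}\big(h'_{t_j}-h'_{t_{j+1}}\big)+h''_t .
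\]
The first term is constant on level-$J$ blocks and lies in $[0,\mu]$. Representing it in the coordinates $\zeta_{J,\cdot}$ contributes at most $\lceil n/\ell\rceil\,2\mu^2/v$ to $\|y\|^2$.

The $j$th summand is constant on level-$j$ blocks. On the left half of a level-$(j+1)$ block it is zero, and on the right half it is an increment of $h'$ within that block. These increments are nonnegative and sum to at most $\mu$, so their squares sum to at most $\mu^2$. Representing the summand in the coordinates $\zeta_{j,\cdot}$ thus contributes at most $2J\mu^2/v$.

Representing $h''$ in the coordinates $W$ contributes at most $n\omega^2$. Adding the contributions proves the lemma.
\end{proof}

\subsection{Reordering by soft local times}\label{app:slt}

Let $p$ be a Gaussian density. Let $\varepsilon_1,\varepsilon_2,\dots$ be i.i.d.\ with density $p$, and let $U_1<U_2<\cdots$ be the points of an independent rate-one Poisson process. The pairs $(\varepsilon_j,U_j)$ form a Poisson process of intensity $p(z)\,dz\,du$. The first $T$ of the $\varepsilon_j$ are the noise terms. The other variables are the adversary's private randomness.

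For $t=1,\dots,n$, let $q_t$ be a positive density determined by $Z_1,\dots,Z_{t-1}$ and by \emph{outside randomness} independent of the pairs. Put $\psi_t=q_t/p$ and $G_0=0$, and define
\[
\xi_t=\min_{j\notin\{j_1,\dots,j_{t-1}\}}\frac{U_j-G_{t-1}(\varepsilon_j)}{\psi_t(\varepsilon_j)},\qquad Z_t=\varepsilon_{j_t},\qquad G_t=G_{t-1}+\xi_t\psi_t,
\]
where $j_t$ is the minimizing index. Almost surely,
\begin{equation}\label{eq:graph}
U_{j_t}=G_t(Z_t),\qquad U_j>G_t(\varepsilon_j)\quad\text{for all }j\notin\{j_1,\dots,j_t\}.
\end{equation}

We use the following fact from \cite[Section~4]{PT}. \emph{Given the outside randomness and $(\xi_s,Z_s)_{s<t}$, the variables $\xi_t$ and $Z_t$ are independent, $\xi_t$ is exponential with mean one, and $Z_t$ has density $q_t$.} Indeed, dividing the heights by $\psi_t$ turns a Poisson process of intensity $p\,dz\,du$ into one of intensity $q_t\,dz\,du$, whose lowest point is $(Z_t,\xi_t)$. By memorylessness, the other points, lowered by $\xi_t$ and scaled back, form an independent copy of the original process, so the step can be repeated.

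The adversary sets $\pi(t)=j_t$ as long as $t\le n$ and $(j_1,\dots,j_t)$ extends to a $\Lambda$-strategic permutation of $[T]$. From then on it follows a fixed valid extension of the choices already made. Thus $\pi$ is always $\Lambda$-strategic.

\begin{claim}\label{cl:extend}
Let $n\le T/2$ and $\lambda=\min\{\Lambda,n\}\ge1$. Suppose each $\varepsilon_j$ and each $Z_t$ lies outside $[-B,B]$ with probability at most $T^{-3}$. Then $\pi(t)=j_t$ for all $t\le n$, except with probability at most
\[
\PP\Big(\max_{t\le n}\sup_{|z|\le B}|G_t(z)-t|>\frac\lambda2\Big)+\frac{8n}{\lambda^2}+\frac1T .
\]
\end{claim}

\begin{proof}
By Kolmogorov's inequality and a union bound, all of the following hold outside an event of the stated probability:
\begin{itemize}
\item $|G_t(z)-t|\le\lambda/2$ for $t\le n$ and $|z|\le B$;
\item $|U_j-j|\le\lambda/2$ for $j\le2n$;
\item $\varepsilon_1,\dots,\varepsilon_{2n},Z_1,\dots,Z_n\in[-B,B]$.
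\end{itemize}
By \eqref{eq:graph}, $|U_{j_t}-t|\le\lambda/2$. Since $U_{2n}\ge n+\lambda/2$, this gives $j_t\le2n\le T$, and hence $|j_t-t|\le\lambda$. Each $j\le n-\lambda$ has $U_j\le n-\lambda/2\le G_n(\varepsilon_j)$, so by \eqref{eq:graph} it has been chosen.

The $k$th smallest unchosen index therefore lies in $[n-\lambda+k,\,n+k]$. Assigning it to period $n+k$ extends $(j_1,\dots,j_n)$, and hence each of its prefixes, to a $\Lambda$-strategic permutation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shuffle}]
Take the drift $b$ as the outside randomness, and let $p$ and $q_t$ be the densities of $\mathcal N(0,1+v)$ and $\mathcal N(b_t,1)$. Then $Z$ has the law \eqref{eq:drift}, and the $\xi_t$ are i.i.d.\ and independent of $b$. The tail condition of Claim~\ref{cl:extend} holds because $1+v\le2$. Explicitly,
\[
\psi_t(z)=\sqrt{1+v}\,\exp\Big(b_tz-\frac{b_t^2}2-\frac{vz^2}{2(1+v)}\Big).
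\]
Since $b_t\sim\mathcal N(0,v)$, we have $\E q_t(z)=p(z)$ for all $z$. Hence $\E\psi_t(z)=1$ and $\E\psi_t'(z)=0$. For $|z|\le B$ we have $\psi_t(z)\le2e^{b_tz}$ and $|\psi_t'(z)|\le(|b_t|+1)\psi_t(z)$, and both $b_t$ and $b_tz$ have variance at most one.

Fix $|z|\le B$, and let $X_t$ stand for either $\xi_t\psi_t(z)-1$ or $\xi_t\psi_t'(z)$. Then $\E X_t=0$ and $\E X_t^2\le C$, and distinct level-$J$ blocks are independent. The sum of $|X_t|$ over one such block has second moment at most $C\ell^2$. A partial sum of the $X_t$ consists of whole blocks and a piece of one further block. We apply Doob's inequality to the whole blocks, and bound the largest squared piece by the sum over all blocks. As $\ell\le n$, this gives
\[
\E\max_{t\le n}\Big(\sum_{s\le t}X_s\Big)^2\le C\lceil n/\ell\rceil\ell^2\le Cn\ell .
\]
Every continuously differentiable $F$ satisfies $\sup_{[-B,B]}F^2\le\int_{-B}^B\big(2F^2+(F')^2\big)$. Applying this to $F=G_t-t$ yields
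\[
\E\max_{t\le n}\sup_{|z|\le B}|G_t(z)-t|^2\le CBn\ell\le\frac{C\lambda^2}{\sqrt{\log T}} .
\]
Also $n/\lambda^2\le1/\log T$. By Markov's inequality, the failure probability in Claim~\ref{cl:extend} is at most $C/\sqrt{\log T}\le1/10$.
\end{proof}

\subsection{Regret bounds}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
\emph{Parameters.} Put $n=\lfloor R/2\rfloor$ and $\lambda=\min\{\Lambda,n\}$. From $R\le M\le T$ we get $n\le T/2$ and
\begin{equation}\label{eq:params}
\max\{\rho,\sqrt{R/T}\}\le\min\{1,\Lambda/R\}\le\lambda/n,\qquad \eta^2R\le1 .
\end{equation}
In particular $\lambda^2/n\ge nR/T\ge\frac14\log^6T$. Let $\ell=2^J$ be the largest power of two not exceeding $\lambda^2/(n\log T)$, and use the arrivals of Lemma~\ref{lem:shuffle}. Write
\[
a_0=\rho+\delta,\qquad \bar x=\rho+3\delta,\qquad a_1=\bar x+g .
\]
As $\delta\le g$, we have $a_1-a_0\le3g$ and $a_1\le1/2$. As $gR\ge\sqrt T$, we also have $\eta\le R^{-1/2}\le\delta$. Let $\mathcal A$ be the event that $x_t>\bar x$ for some $t\le n$.

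\emph{The probability of $\mathcal A$ is similar under the two costs.} Suppose for now that the noise in the first $n$ periods is exactly $Z$, and fix the algorithm's coins. Let $Q_1$ be the law of the first $n$ observations under $f^{a_1}$. Let $Q_0$ be their law when the feedback is
\[
f^{a_1}(x_t)+h_t+Z_t,\qquad h_t=\alpha(a_1-a_0)\min\{x_t,\bar x\}.
\]
This equals the feedback under $f^{a_0}$ until the first decision above $\bar x$. So $Q_0(\mathcal A)$ is the probability of $\mathcal A$ under $f^{a_0}$.

Write $\Sigma=SS^\top$ with $S$ lower triangular, and let $V_t=Y_t-f^{a_1}(x_t)$. The first $t$ coordinates of $S^{-1}V$ carry the same information as $Y_1,\dots,Y_t$, and $(S^{-1}h)_t$ is determined by $Y_1,\dots,Y_{t-1}$. Given the past, $(S^{-1}V)_t$ is therefore $\mathcal N((S^{-1}h)_t,1)$ under $Q_0$ and $\mathcal N(0,1)$ under $Q_1$. By the chain rule,
\[
\mathrm{KL}(Q_0\|Q_1)=\tfrac12\,\E_{Q_0}\big[h^\top\Sigma^{-1}h\big].
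\]
Set $h'_t=\max_{s\le t}h_s$. Because the algorithm is $\eta$-EFTD, Lemma~\ref{lem:hide} applies on every path with
\[
\mu=3\alpha g\bar x\le12\alpha g\lambda/n,\qquad \omega=3\alpha g\eta,
\]
where we used \eqref{eq:params}. We have $1/v=16\log T$, $J\le\log_2T$ and $n/\ell\le2(n/\lambda)^2\log T$. Since $\lambda\le n$ and $n\eta^2\le1$, it follows that $h^\top\Sigma^{-1}h\le Cg^2\log^3T$. This is at most $1$ for small $c_0$. By Pinsker's inequality, $|Q_0(\mathcal A)-Q_1(\mathcal A)|\le1/2$.

Now average over the coins and return to the actual noise, which differs from $Z$ with probability at most $1/10$. With $\PP_a$ denoting probability under $f^a$, we obtain
\[
\PP_{a_0}(\mathcal A)+\PP_{a_1}(\mathcal A^c)\ge1-\tfrac12-\tfrac2{10}=\tfrac3{10}.
\]

\emph{Both errors are costly.} On $\mathcal A$, every decision after period $n$ exceeds $\bar x-\eta\ge a_0+\delta$. Under $f^{a_0}$ this costs at least $\alpha T\delta^2/4=\alpha g^2R/4$. On $\mathcal A^c$, the first $n$ decisions are at most $a_1-g$. Under $f^{a_1}$ this costs at least $\alpha ng^2/2\ge\alpha g^2R/8$. The two regrets therefore sum to at least $\frac3{80}\alpha g^2R$.
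\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N=1$ first. If $M\ge\sqrt T\log^3T$, apply Proposition~\ref{prop:pair} with $R=M$.

Otherwise it suffices to prove the standard bound $c\sqrt T$, which we include for completeness. Use unpermuted $\mathcal N(0,1)$ noise, put $e=T^{-1/4}$, and take
\[
F_0(x)=\tfrac\alpha2(x-\tfrac12)^2,\qquad F_1(x)=F_0(x)-2\alpha e(x-\tfrac12).
\]
Their minimizers are $\frac12$ and $\frac12+2e$. The KL divergence from the first experiment to the second is $4\alpha e^2$ times the regret on $F_0$. So either that regret is at least $\sqrt T/(8\alpha)$, or the total variation distance is at most $1/2$. In the latter case, considering the event $\{x_t\ge\frac12+e\}$ in each period shows that the two regrets sum to at least $\alpha e^2T/4=\alpha\sqrt T/4$.

In both cases we have an arrival process and two costs, all independent of the algorithm, on which the average regret is at least $c(\sqrt T+M/\log^3T)$. The two minimizers differ by at most $1/\log T$.

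For general $N$, give each group one of the two costs uniformly at random and its own copy of the arrival process, all independently. The vector of minimizers lies in $\mathrm{EF}$, so the regret is the sum of the groups' regrets. From the viewpoint of group $i$, the algorithm together with the other groups is a randomized one-group $\eta$-EFTD algorithm. Summing the one-group bound over $i$ bounds the average regret, and some choice of costs attains the average.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
For $\eta=0$ and every $\rho\in[1/8,1/4]$ we have $\Lambda_T\le M$. Apply Proposition~\ref{prop:pair} with $R=\Lambda_T$. The arrivals, $g$ and $\delta$ do not depend on $\rho$. Let $S_T$ be the measurable set of $a\in[1/8,1/2]$ for which the regret on $f^a$ is at least half the bound in the proposition. Two translates of $S_T$ cover $[1/8,1/4]$, so $S_T$ has Lebesgue measure at least $1/16$. Hence $\limsup_TS_T$ has measure at least $1/16$, and any of its points will do.
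\end{proof}

\section{Analysis for Section~\ref{sec:upper}}\label{app:upper}

\subsection{The projection}

For $\w\in[0,1]^N$, let $\Phi(\w)=\Pi(\w)-\nabla f(\Pi(\w))/\beta$. Part (a) below shows that this is well defined.

\begin{claim}\label{cl:proj}
\begin{enumerate}
\item[(a)] $\Pi$ preserves the coordinatewise order, commutes with adding multiples of $\one$, and maps every cube $[a,a']^N$ into itself.
\item[(b)] $\Phi$ maps $[0,1]^N$ into itself and has a fixed point $\w^*\in[\rho,1]^N$. For $\w\in[0,1]^N$ and $u\ge0$,
\[
\w\le\w^*+u\one\ \Rightarrow\ \Phi(\w)\le\w^*+u\one,\qquad
\w\ge\w^*-u\one\ \Rightarrow\ \Phi(\w)\ge\w^*-(1-\tfrac1\kappa)u\one .
\]
\item[(c)] For $\w\in[0,1]^N$, we have $f(\Pi(\w))-\min_{\mathrm{EF}}f\le\frac\beta2\|\w-\w^*\|_2^2$.
\end{enumerate}
\end{claim}

\begin{proof}
We use the projection inequality: $\langle\w-\Pi(\w),\x-\Pi(\w)\rangle\le0$ for all $\x\in P$.

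(a) The set $P$ contains $\mathbf 0$ and is closed under $\vee$, $\wedge$ and translation along $\one$. Let $\w\le\w'$ have projections $\z,\z'$, and put $\mathbf e=(\z-\z')_+$. Apply the projection inequality for $\w$ at $\z\wedge\z'=\z-\mathbf e$, and for $\w'$ at $\z\vee\z'=\z'+\mathbf e$. Adding the two gives $\langle\w'-\w,\mathbf e\rangle+\|\mathbf e\|^2\le0$, so $\mathbf e=\mathbf 0$. The other two statements follow from the translation invariance of $P$ and from $\Pi(a\one)=a\one$.

(b) The map $x\mapsto x-f_i'(x)/\beta$ is nondecreasing and $(1-1/\kappa)$-Lipschitz, and it fixes a point of $[\rho,1]$. It therefore maps each of $[0,1]$ and $[\rho,1]$ into itself. So $\Phi$ preserves $[0,1]^N$ and is a contraction of $[\rho,1]^N$, which gives $\w^*$. The two implications follow from these properties and (a).

(c) Let $\x^*=\Pi(\w^*)$, so that $\nabla f(\x^*)=\beta(\x^*-\w^*)$. The projection inequality for $\w^*$ shows that $\x^*$ minimizes $f$ on $\mathrm{EF}=P\cap[0,1]^N$. Let $\z=\Pi(\w)$. Using smoothness and then adding $\beta\langle\w-\z,\z-\x^*\rangle\ge0$,
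\begin{align*}
f(\z)-f(\x^*)&\le\beta\langle\x^*-\w^*,\z-\x^*\rangle+\tfrac\beta2\|\z-\x^*\|^2\\
&\le\beta\langle\w-\w^*,\z-\x^*\rangle-\tfrac\beta2\|\z-\x^*\|^2\le\tfrac\beta2\|\w-\w^*\|^2.\qedhere
\end{align*}
\end{proof}

\begin{claim}[feasibility]\label{cl:feas}
Algorithm~\ref{alg:pc} runs at most $K$ rounds and is $\eta$-EFTD. In every round, $d_0\le d\le2r/K\le r/2$.
\end{claim}

\begin{proof}
The ratio $r/\sqrt{R/T}$ starts below $T^{1/4}$, and each round multiplies it by at most $e^{-1/(4\kappa)}$. So there are at most $\kappa\log T+1\le K$ rounds. The bounds on $d$ follow from $R^{-1/2}\le\sqrt{R/T}<r$ and $K\ge4$.

The lags from a round with accuracy $r$ onward sum to at most $2r$. Initially $\w=\mathbf 0$ and $2r=1$, and a gradient step raises no coordinate above $1-3r$. Hence $\w$ stays in $[0,1]^N$. Each decision has the form $\Pi(\w+u\one)$ with $0\le u\le d$, so it lies in $\mathrm{EF}$. By Claim~\ref{cl:proj}(a), decisions fall below their running maximum only within an interleaved probe, and then by at most $d_0\le R^{-1/2}\le\eta$.
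\end{proof}

\subsection{The probes}

Let $\mathcal E$ be the event that $|\sum_{j\in I}\varepsilon_{i,j}|\le H\sqrt{|I|}$ for every group $i$ and every interval $I\subseteq[T]$. A union bound gives $\PP(\mathcal E^c)\le2NT^2e^{-9L/2}\le1/T$.

On $\mathcal E$, every noise term is at most $H$ in absolute value. For any $\Lambda$-strategic permutation, the symmetric difference of $I$ and $\pi_i(I)$ has at most $4\Lambda$ elements. So the average noise over a block of $n$ periods is at most $H(n^{-1/2}+4\Lambda/n)$ in absolute value. If $n\ge\Gamma R/r^2$ and $R\ge\sqrt T$, then on $\mathcal E$ two such averages differ by at most
\begin{equation}\label{eq:noise}
\frac{8H}{\sqrt\Gamma}\;r\Big(\sqrt{R/T}+\frac{r\Lambda}R\Big).
\end{equation}
This holds for both oblivious and reactive arrivals.

\begin{claim}[gradient accuracy]\label{cl:acc}
In both cases of Theorem~\ref{thm:upper}, the following hold with probability at least $1-2/T$. No alarm occurs in a round with $R\ge M$, and every returned estimate satisfies $|\gh(i)-f_i'(\bu(i))|\le\beta r$ for all $i$.
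\end{claim}

\begin{proof}
We work on $\mathcal E$. Every noiseless difference quotient in a probe is within $\beta d\le\beta r/2$ of $f_i'(\bu(i))$.

\emph{Placebo probes.} Call a trial \emph{disturbed} for group $i$ if one of its two differences of consecutive noise averages exceeds $\tau$ in absolute value. An undisturbed trial has $|\frac mdD_j(i)-f_i'(\bu(i))|\le\beta r$. So the median is accurate unless more than $m/2$ trials are disturbed.

Suppose a placebo probe is run with $R\ge M$. Since $\eta^2R<1$, the budget $R$ is at least one of the first two terms in \eqref{eq:M}. This means that $\Lambda/R\le\max\{\sqrt{R/T},\rho\}$. The bracket in \eqref{eq:noise} is then at most $2Kd$, so \eqref{eq:noise} is at most $\tau$ by the choice of $\Gamma$. Hence no trial is disturbed and there is no alarm. This settles case (b), in which all probes are of this kind.

In case (a), condition on the noise, the permutations and the coins of earlier rounds. This determines the blocks of the current probe and which of its trials are disturbed. The coins of the current probe remain independent and fair, so each disturbed trial triggers an alarm with probability at least $1/2$, independently of the others. An inaccurate estimate for group $i$ is therefore returned with probability at most $2^{-m/2}\le(NT)^{-3}$.

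\emph{Interleaved probes.} Under the same conditioning, the noise in $\gh(i)$ is an average of $n$ independent symmetric variables bounded by $2H/d_0$. By Hoeffding's inequality, it exceeds $\beta r/2$ in absolute value with probability at most
\[
2\exp\Big(-\frac{n\beta^2r^2d_0^2}{32H^2}\Big)\le2e^{-32m^2}\le(NT)^{-3}.
\]
A union bound over the $N$ groups and at most $T$ completed rounds finishes the proof.
\end{proof}

\subsection{The regret}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Claim~\ref{cl:proj}(c), the regret per period is at most $\beta N/2$, so the failure event of Claim~\ref{cl:acc} contributes $O(N)$. Outside this event, the budget never exceeds $\bar R=\max\{R_0,2M\}$. Put $\Delta=\sqrt{\bar R/T}$. We show by induction that after $k$ rounds, with $r$ the current accuracy,
\begin{equation}\label{eq:inv}
\w^*-8\kappa r\one\ \le\ \w\ \le\ \w^*+\Big(\frac kK\Delta-\Big(1-\frac kK\Big)\rho r\Big)\one .
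\end{equation}
For $k=0$ this follows from $\w^*\in[\rho,1]^N$.

Consider round $k+1$, starting from $\w$. Adding $d\one$, where $d\le(\rho r+\Delta)/K$, gives \eqref{eq:inv} with $k+1$ and the old $r$. This completes the step if there is an alarm. Otherwise, by Claim~\ref{cl:acc} and $\Phi(\w)\le\one$, the vector $\mathbf y=((\bu-\gh/\beta)\wedge\one)-3r\one$ satisfies
\[
\Phi(\w)-4r\one\le\mathbf y\le\Phi(\w)-2r\one .
\]
By Claim~\ref{cl:proj}(b) and the induction hypothesis,
\[
\w^*-(8\kappa-4)r\one\ \le\ \mathbf y\ \le\ \w^*+\Big(\frac kK\Delta-2r\Big)\one .
\]
Since $8\kappa-4=8\kappa(1-\frac1{2\kappa})$, the left inequality gives the lower bound in \eqref{eq:inv} for the new $r$. The right inequality shows that taking the maximum with $\mathbf y$ preserves the upper bound, and decreasing $r$ only weakens that bound. This proves \eqref{eq:inv}.

Every decision is thus the projection of a vector between $\w^*-8\kappa r\one$ and $\w^*+\Delta\one$. By Claim~\ref{cl:proj}(c), its regret is at most $CN(r^2+\Delta^2)$. A round lasts at most $3mn\le6m\Gamma\bar R/r^2$ periods, and after the loop $r\le\Delta$. The total regret is therefore at most
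\[
CN\big(Km\Gamma\bar R+T\Delta^2\big)\le CNL^7\bar R\le CNL^7(\sqrt T+M).\qedhere
\]
\end{proof}

\section{Analysis for Section~\ref{sec:reactive}}\label{app:reactive}

\begin{proof}[Proof of Theorem~\ref{thm:reactive}(a)]
Let $C_0$ be a large constant. If $\Lambda\le C_0\sqrt R$, then $T\Lambda^2/R^2\le C_0^2\sqrt T$, and the claim follows from Theorem~\ref{thm:lower}. So assume $\Lambda>C_0\sqrt R$. Put
\[
n=\lceil32R/\alpha\rceil\le T/2,\qquad \lambda=\min\{\Lambda,n\},\qquad \delta=\frac{c_1\lambda}{nB}\le\frac14,
\]
where $c_1$ is a small constant. For $C_0$ and $T$ large, $\lambda^2\ge300n$.

Consider the cost $f^1$ with unpermuted $\mathcal N(0,1)$ noise. If $x_n\le1/2$, the first $n$ periods cost at least $n\alpha/8\ge4R$. Hence $x_n>1/2$ with probability at least $3/4$.

Now let the true cost be $f^\delta$. Run the construction of Appendix~\ref{app:slt} with $p$ standard Gaussian, the algorithm's coins as the outside randomness, and $q_t$ the density of $\mathcal N(h_t,1)$, where
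\[
h_t=(f^1-f^\delta)\big(\min\{x_t,2\delta\}\big),\qquad |h_t|\le2\alpha\delta .
\]
Here $x_t$ is the algorithm's decision after the feedback $(f^\delta(x_s)+Z_s)_{s<t}$. A reactive adversary can implement this, because $x_t$ is the actual decision for as long as the adversary follows the indices $j_t$. Until the first decision above $2\delta$, this feedback has the same law as under $f^1$ with unpermuted noise. Thus $x_n>2\delta$ with probability at least $3/4$.

It remains to apply Claim~\ref{cl:extend}. Its tail condition holds because $|h_t|\le1$. For $|z|\le B$ and small $c_1$,
\[
|\psi_t(z)-1|=\big|e^{h_tz-h_t^2/2}-1\big|\le\frac\lambda{8n}.
\]
By Kolmogorov's inequality, $|\sum_{s\le t}\xi_s-t|\le\lambda/4$ for all $t\le n$, except with probability $16n/\lambda^2$. When this holds, $|G_t(z)-t|\le\lambda/4+2n\cdot\lambda/(8n)=\lambda/2$. So the actual noise equals $Z$ in the first $n$ periods, except with probability $24n/\lambda^2+1/T\le1/10$.

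With probability at least $1/2$, then, all decisions after period $n$ exceed $2\delta$. The regret on $f^\delta$ is at least $\alpha T\delta^2/8$, which is the claimed bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reactive}(b)]
The decisions never decrease, so the algorithm is EFTD. The bound is trivial if $\Lambda>R$, so assume $\Lambda\le R$. We work on $\mathcal E$, whose complement contributes $O(1)$. Let $x^*$ be the minimizer. A decision $x$ has regret at most $\frac\beta2(x-x^*)^2$.

In stage $r$, put $e_r=\Delta+r\Lambda/R\le2r$. For a probe from $x$ with lag $d$, let $\bar y=(f(x)-f(x+d))/(\beta d)$. By \eqref{eq:noise}, $|y-\bar y|\le re_r/d$. Smoothness and strong convexity give
\begin{equation}\label{eq:slope}
\bar y>0\ \Rightarrow\ x^*-x\ge\bar y,\qquad\qquad x+d\le x^*\ \Rightarrow\ x^*-x-d\le\kappa\bar y .
\end{equation}
Call the probe \emph{reliable} if $d\ge e_r$, in which case $|y-\bar y|\le r$. Within a stage, every probe after a reliable one is reliable, and only reliable probes are followed by jumps.

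\emph{Overshooting.} Suppose a reliable probe from $x$ has $y\ge10r$. By \eqref{eq:slope}, $x^*-x\ge y-r\ge y/2+4r$. This covers the probe, a possible jump and the next probe. By induction, all remaining decisions of the stage are at most $x^*$. If there is no such probe, the stage ends no later than its first reliable probe, and since the lags double it moves by at most $4e_r$.

The overshoot is therefore always at most $4\sum_re_r=O(\Delta L+\Lambda/R)$, and it costs $\tO(R+T\Lambda^2/R^2)$ in total. Replacing a decision above $1$ by $1$ only reduces the overshoot.

\emph{Length of a stage.} A stage has $O(L)$ probes with $d<2r$. When a jump occurs, $\bar y\le y+r\le1.1y$. By \eqref{eq:slope}, the jump then covers at least a fraction $1/(3\kappa)$ of the remaining distance to $x^*$. A jump occurs only after a probe that starts at distance at least $9r\ge T^{-1/4}$ from $x^*$, so there are $O(L)$ jumps. Hence stage $r$ lasts $\tO(R/r^2)$ periods.

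\emph{Undershooting.} The first stage costs $\tO(R)$. The last probe of stage $r$ has $y<10r$ and $d\ge\Delta$, so $\bar y\le11r+r^2\Lambda/(R\Delta)$. Using \eqref{eq:slope} and $\min\{1,u\}^2\le u$ for $u\ge0$, every later decision $x$ satisfies
\[
(x^*-x)_+^2\le Cr^2\Big(1+\frac\Lambda{R\Delta}\Big).
\]
The next stage lasts $\tO(R/r^2)$ periods. If $r$ is the last stage, then $r<2\Delta$, and at most $T\le4R/r^2$ periods remain. Summing over the $O(L)$ stages, undershooting costs $\tO(R+\Lambda/\Delta)$. Finally, $\Lambda/\Delta$ is the geometric mean of $R$ and $T\Lambda^2/R^2$, so it is at most their sum.
\end{proof}

\end{document}
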